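# Most Topic Models Are Learnable without Separability: Necessary and Sufficient Vocabulary Sizes and a Provably Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $K$ topics drawn from the standard Dirichlet prior can be discovered when the prior on the mixing weights is arbitrary and unknown. Such topics are usually handled through approximate separability, which requires a vocabulary exponential in $\alpha K$, where $\alpha\le1$ is the Dirichlet parameter. We show that separability is not needed. Once the vocabulary size $W$ is nearly linear in $K$, the optimal $\ell_1$ error per topic is $(\Theta(K/W))^{1/\alpha}$. A polynomial-time algorithm attains this error from two-word documents when $W$ exceeds $K+\alpha K^{3/2}$ by a polylogarithmic factor. We also prove that low-degree polynomial estimators fail below $\alpha K^{3/2}$. The algorithm rests on the fact that each topic lies very close to a sharp corner of an observable polytope.

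## I. Introduction

Topic models explain a collection of documents by a small number of shared word distributions. In this paper we ask whether a *typical* topic model can be learned efficiently when nothing is known about how documents mix their topics.

We use the setting of Ding, Ishwar and Saligrama [1]. There are $M$ documents of $N\ge2$ words over a vocabulary of size $W$. The topics are the columns $\beta^1,\dots,\beta^K$ of a column-stochastic matrix $\beta$. Each document independently draws mixing weights $\theta$ from an unknown prior and then draws $N$ iid words from $\beta\theta$. The error of an estimate is
$$\operatorname{err}(\hat\beta,\beta)=\min_{\pi}\max_k\|\hat\beta^{\pi(k)}-\beta^k\|_1,$$
where $\pi$ ranges over permutations.

The main route to guarantees for arbitrary weight priors is **separability**: every topic has a novel word, which no other topic uses [1], [5], [6]. Its justification in [1], [2] is probabilistic. Topics drawn from the usual symmetric Dirichlet prior [3], [4] are approximately separable if $W$ grows fast enough with $K$. The extension of the guarantees to such matrices is left open in [1].

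This justification has a limited range. With Dirichlet parameter $\alpha$, a word is shared by about $\alpha K$ topics. A word concentrated on one topic appears only when $W$ is exponential in $\alpha K$ (Proposition 1). We show that the topics become learnable long before this. Informally:

**Theorem 1.** *Let the topics be iid $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ with $(\log K)^2/K\le\alpha\le1$. Let the weight prior be unknown, with a nonsingular second moment.*

1. *If $W\ge(K+\alpha K^{3/2})\,\mathrm{polylog}\,K$, a **polynomial-time** algorithm has error at most $(CK/W)^{1/\alpha}+\epsilon$, using polynomially many documents with $N=2$.*
2. *For every $W\ge K$, **no estimator** can guarantee error below $(cK/W)^{1/\alpha}$, whatever $M$ and $N$ are.*
3. *Without a time limit, the error in part 1 is attainable for $W\ge K\,\mathrm{polylog}\,K$. For fixed $\alpha$, vanishing error is possible **if and only if** $W/K\to\infty$.*
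4. *If $K\le W\le\alpha K^{3/2}/\mathrm{polylog}\,K$, low-degree polynomial estimators fail.*

Two ideas drive the algorithm. First, the word co-occurrence matrix determines the polytope of all distributions in the span of the topics. Although no word is novel, each topic nearly vanishes on many words, and these words pin it to a corner of the polytope. A direction known to constant accuracy then gives the topic to optimal accuracy through one linear program. Second, such directions can be found by random projections, after a filter built from third moments *across the vocabulary* has removed the noise.

Sec. II reviews related work. Sec. III gives the lower bounds and the geometry. Sec. IV constructs the filter. Sec. V states the algorithm and its guarantees. All proofs are in the appendix.

## II. Related Work

Efficient algorithms under separability appear in [1], [5], [6], and minimax rates in [7]. Moment methods such as [8] avoid separability by assuming Dirichlet *weights*. For general weight priors, the known relaxations include expansion [9], subset-separability [10] and sufficient scattering [11], [12]. Imposed on $\beta$, these require exact zeros, whereas a Dirichlet topic matrix has none.

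Our first stage is a form of independent component analysis (ICA), with words as samples. Anderson, Goyal and Rademacher [13] used third moments to learn simplices and reduced that problem to ICA through a Gamma representation. Rohe and Zeng [14] analyzed ICA-type rotations of singular vectors, including for topic models.

The closest quantitative work is that of Auddy and Yuan [15]. For sources with nonzero kurtosis they obtain error $\sqrt{K/W}$ efficiently from about $K^2$ samples, and they give a low-degree lower bound for the worst case over that class. Dirichlet topics are skewed and nonnegative, which lets us improve both the threshold and the error. Our low-degree bound is an average-case bound for the Dirichlet model itself.

Vempala and Xiao [16] state a nearly linear sample bound for ICA. Their method divides by an empirical characteristic function at a point where the population value is exponentially small. We could not verify that step and do not use the result.

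Several tools are borrowed. Linear-programming refinement of a rough direction is used in dictionary learning [17]. Contracting two copies of a third-order tensor comes from tensor PCA [18]. Capping singular values before a random contraction is due to Schramm and Steurer [19]. Low-degree estimation bounds and their dual certificates are developed in [20], [21]. Our certificate uses an expansion in correlation functions of the kind introduced in statistical mechanics [22]. The exponent $1/\alpha$ is classical for scalar location problems with singular densities [23]. Proposition 2 is a relative of the random-polytope bounds of [24].

## III. Dirichlet Topics, Necessary Conditions, and the Geometric Intuitions

**Notation.** Throughout, $K$ exceeds an absolute constant, $W\ge K$, and $(\log K)^2/K\le\alpha\le1$. The constants $c,C>0$ are absolute and may change between occurrences, while $C_\alpha$ depends only on $\alpha$. "With high probability" (whp) means with probability at least $1-C/K$. We write $\|\cdot\|$ for Euclidean and operator norms, and $x_\pm=\max(\pm x,0)$.

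### A. Key Structural Property: Independent Rows

Let $G\in\mathbb R^{W\times K}$ have iid $\mathrm{Gamma}(\alpha,1)$ entries and column sums $Z_k$. The columns $\beta^k=G^k/Z_k$ are iid Dirichlet and are independent of the $Z_k$.

Put $S_{wk}=(G_{wk}-\alpha)/\sqrt\alpha$. Let $g_w,s_w$ be the rows of $G,S$, viewed as column vectors, and let $\bar g,\bar s$ be their averages. Define $\hat\Sigma=\frac1W\sum_w(s_w-\bar s)(s_w-\bar s)^\top$.

**Proposition 1 (Novel Words are Absent).** *The probability that $\beta_{wk}\ge2\sum_{l\ne k}\beta_{wl}$ for some $w,k$ is at most $WK2^{-\alpha(K-1)}+C/K$.*

The proposition concerns the total weight of a word in the other topics, which must be small for its normalized row to be near a vertex of the simplex.

### B. Conditions on the Mixing Weights and the Vocabulary

**Condition 1.** The matrix $R=\mathbb E(\theta\theta^\top)$ has smallest eigenvalue at least $\lambda>0$.

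Qualitatively, this is the affine-independence condition of [1]. Indeed, let $a=\mathbb E\theta$ and $\bar R=\operatorname{diag}(a)^{-1}R\operatorname{diag}(a)^{-1}$. Then $\bar Ra=\mathbf 1$, so every null vector of $\bar R$ sums to zero.

Both lower bounds use one weight prior. Let $u$ be uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^K$. The *isotropic prior* is the law of the probability vector $\theta$ with $\theta_k\propto Z_k(1+u_k)$. This prior is random but independent of $\beta$.

**Lemma 1.** *The isotropic prior satisfies Condition 1 with $\lambda=1/(2K^3)$ whp. For every $M$ and $N$, its corpus can be simulated efficiently from $Y=(G\mathbf 1,GG^\top)$.*

**An Error Floor is Unavoidable.** By Lemma 1 it suffices to consider estimators that are given $Y$.

**Theorem 2.** *Every randomized function $\hat\beta$ of $Y$ satisfies*
$$\Pr\big(\operatorname{err}(\hat\beta,\beta)\ge(cK/W)^{1/\alpha}\big)\ge1/2.$$

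**Low-Degree Estimators Need $\alpha K^{3/2}$ Words.** Topics are defined only up to permutation, so we use an invariant target. For three distinct words, define their overlap
$$\tau_{uvw}=K^{-1/2}\sum_kS_{uk}S_{vk}S_{wk}.$$
It has mean $0$ and variance $1$. Learning the topics entails learning the overlaps.

**Lemma 2.** *Let $K\to\infty$ with $W\ge K\log^4K$. From any $\hat\beta$ with $\operatorname{err}(\hat\beta,\beta)\to0$ in probability, one can efficiently compute estimates of the overlaps whose average squared error tends to $0$ in probability.*

**Theorem 3.** *If $D\ge1$ and $K\le W\le\alpha K^{3/2}/(CD)^C$, then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E\,(f(Y)-\tau_{123})^2\ge1-K^{-1/2}.$$

For example, when $W\le\alpha K^{3/2-\zeta}$ with $\zeta>0$ fixed, polynomials of degree $K^{c\zeta}$ are asymptotically no better than the estimate $0$. As usual, this is evidence of computational hardness and not a lower bound for all algorithms.

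### C. Geometric Implications

Two words from one document have joint law $Q=\beta R\beta^\top$. Under Condition 1, the range of $Q$ is the column space $\mathcal V$ of $G$. Hence $Q$ determines the polytope
$$\mathcal P=\{p\in\mathcal V:\ p\ge0,\ \mathbf 1^\top p=1\}.$$
By the equivalence of separability and irreducibility [1, Lemma 9], $\beta$ is separable exactly when $\mathcal P$ is the convex hull of the topics. For Dirichlet topics $\mathcal P$ is larger. What survives is that a whole neighborhood of directions is maximized next to each topic.

**Lemma 3 (Topics are Near Sharp Corners).** *There is an absolute $\delta_0\in(0,0.01]$ such that the following holds whp if $W\ge K\log^4K$ or $W\ge C_\alpha K$. For all $k$, all $\xi$ with $\|\xi-e_k\|\le\delta_0$, and all $\eta\ge0$, every $p\in\mathcal V$ with*
$$\mathbf 1^\top p=1,\qquad p\ge-\eta\mathbf 1,\qquad\langle G\xi,\,p-\beta^k\rangle\ge-\eta$$
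*satisfies $\|p-\beta^k\|_1\le(CK/W)^{1/\alpha}+W^2\eta$.*

With $\eta=0$, this applies to every maximizer of $\langle G\xi,p\rangle$ over $\mathcal P$. It remains to find the directions.

## IV. Finding the Corners: Word Contrasts, a Diagonal Filter, and Random Projections

In this section $U=GA$ is an arbitrary basis of $\mathcal V$. Set $\delta_1=\delta_0^2/25$. Choose an absolute $\rho_0$ small relative to $\delta_1$, and then a large absolute $C_0$. Put
$$L=\lceil\log_2K\rceil,\qquad n=\lceil C_0(K+\alpha K^{3/2})\log^5K\rceil.$$

### A. Word Contrasts

The *contrasts* of four rows $x_1,\dots,x_4$ are
$$a=\tfrac12(x_1+x_2-x_3-x_4),\quad b=\tfrac12(x_1-x_2+x_3-x_4),\quad c=\tfrac12(x_1-x_2-x_3+x_4).$$
For rows of $S$, these vectors are centered, have identity covariance, and are pairwise uncorrelated. The Gamma cumulants give
$$\mathbb E(a_kb_lc_m)=\alpha^{-1/2}\,\mathbb I(k=l=m),\tag{1}$$
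$$\mathbb E(u^\top b)^2(v^\top c)^2=\|u\|^2\|v\|^2+\kappa\sum_lu_l^2v_l^2,\qquad\kappa=\frac3{2\alpha}.\tag{2}$$

A *batch* consists of $n$ disjoint quadruples of previously unused words. To *whiten* $U$, compute $\Sigma=\frac1n\sum_ia_ia_i^\top$ from one batch of its rows and set $\tilde U=U\Sigma^{-1/2}$. If $\Sigma_S$ is the same matrix computed from $S$, then
$$\tilde U=\alpha^{-1/2}GBO,\qquad B=\Sigma_S^{-1/2},\tag{3}$$
where $O=\sqrt\alpha\,\Sigma_S^{1/2}A\Sigma^{-1/2}$ is orthogonal.

All later steps are orthogonally equivariant in distribution. Given $G$, the law of the directions they produce does not depend on $O$. We therefore take $O=I$ in the analysis.

### B. The Diagonal Filter

From two batches of rows of $\tilde U$, one of them primed, define a linear map on $K\times K$ matrices:
$$\Phi(X)=\frac{\alpha}{n^2}\sum_{i,j=1}^n(b_i^\top b_j')(c_i^\top Xc_j')\,a_ia_j'^\top.\tag{4}$$
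If $B=I$, then by (1) its mean is the map $\mathrm{Dg}$ that erases the off-diagonal entries in the unknown topic basis.

We suppress the noise by composing copies built from different batches, $\Psi=\Phi_L\cdots\Phi_1$. Write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, so that $\|\mathrm{Dg}\|_{HS}^2=K$.

**Lemma 4.** *With probability at least $1-K^{-3}$ we have $\|B-I\|\le\rho_0/(20L)$. Conditionally on any such $B$,*
$$\mathbb E\|\Psi-\mathrm{Dg}\|_{HS}^2\le9\rho_0^2K,$$
*and every product of consecutive $\Phi_t$ has mean squared Hilbert–Schmidt norm at most $CK^2$.*

### C. Random Projections and Screening

View $\Psi$ as the array $\Psi_{klij}=(\Psi(e_ie_j^\top))_{kl}$. To *cap* it, reshape it as a $K\times K^3$ matrix with row index $k$ and lower all singular values above $1$ to $1$. Then do the same with row index $l$. Call the result $\tilde\Psi$.

Let $X$ have iid standard normal entries. The top singular vector of $\mathrm{Dg}(X)$ is a uniformly random coordinate vector, up to sign. Thus, after ideal filtering, the topics have equal solid angles. Accordingly, a *draw* computes the top left singular vector $v$ of $\tilde\Psi(X)$ and proposes the directions $\pm\tilde Uv$. Its *gap* is the difference between the two largest singular values. A *round* whitens $U$, builds $\tilde\Psi$, and makes $K^3$ draws.

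**Lemma 5.** *In $2L$ rounds, the following holds whp. Every draw with positive gap proposes directions $\alpha^{-1/2}G\xi$ with $\|\xi\|\le1+\delta_1$. For each $k$, some draw with gap at least $2$ proposes one with $\|\xi-e_k\|\le\delta_1$.*

To screen a list of at most $J\ge K$ directions, take $\lceil C\log J\rceil$ groups of $\lceil C/\alpha\rceil$ unused quadruples. For a direction $y\in\mathbb R^W$, average $\sqrt\alpha\,abc$ within each group, where $a,b,c$ are the scalar contrasts of $y$. The *score* of $y$ is the median of these averages.

**Lemma 6.** *Suppose the directions are $\alpha^{-1/2}G\xi$, where the vectors $\xi$ have norm at most $1+\delta_1$ and are independent of the screening words. Then whp:*

1. *if $\min_k\|\xi-e_k\|\le\delta_1$, the score is at least $1-4\delta_1$;*
2. *if the score is at least $1-6\delta_1$, then $\min_k\|\xi-e_k\|\le\delta_0$.*

## V. Algorithm and Analysis

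**Algorithm 1 (Overall Approach).** Input: the corpus, $K$, $\alpha$, and $\epsilon\in(0,1)$.

1. Pick two distinct word positions at random in each document. Let $\hat Q$ be the symmetrized empirical law of the resulting pairs.
2. Let $\hat U$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of $\hat Q$.
3. Run Algorithms 2 and 3.

**Algorithm 2 (FindDirections).**

1. Run $2L$ rounds on $\hat U$, and keep the directions from draws with gap at least $1$.
2. Screen them with $J=4LK^3$, and discard those with score below $1-5\delta_1$.
3. Return a maximal family whose pairwise sample covariances, over the $W$ words, are below $1/2$.

**Algorithm 3 (EstimateTopics).** Put $\eta=\epsilon/(4W^2)$. For each returned direction $y$, output a solution of
$$\max\ \langle y,p\rangle\quad\text{subject to}\quad p\in\operatorname{range}(\hat U),\quad\mathbf 1^\top p=1,\quad p\ge-\eta\mathbf 1.$$

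**Computational and Statistical Efficiency.** The algorithm uses polynomially many matrix operations and linear programs, all of polynomial size. Its accuracy matches Theorem 2.

**Theorem 4.** *Let the weight prior be arbitrary, possibly depending on $\beta$, and let it satisfy Condition 1. If*
$$W\ge C(K+\alpha K^{3/2})\log^7K,\qquad M\ge W^C/(\lambda\epsilon)^2,\qquad N\ge2,$$
*then whp Algorithm 1 returns $K$ vectors with*
$$\operatorname{err}(\hat\beta,\beta)\le(CK/W)^{1/\alpha}+\epsilon.$$

**Smaller Vocabularies.** The term $\alpha K^{3/2}$ disappears when computation is unrestricted.

**Theorem 5.** *The guarantee of Theorem 4 is achieved by a slower algorithm if either (i) $W\ge CK\log^7K$, or (ii) $W\ge C_\alpha K$.*

Theorems 2 and 5(ii) show that, for fixed $\alpha$ and $K\to\infty$, the condition $W/K\to\infty$ is necessary and sufficient for vanishing error. Together, Theorems 2–5 make Theorem 1 precise.

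## VI. Conclusion and Discussion

For fixed $\alpha$, three vocabulary scales govern Dirichlet topics. The topics become statistically learnable at about $K$ words. They become efficiently learnable at about $K^{3/2}$ words, and low-degree polynomials fail below that scale. Approximately novel words appear only at exponentially many words. Thus the learnability of a typical topic model comes from the many words that each topic almost omits.

We have not optimized the constants, the logarithms or the number of documents, and we report no experiments. The algorithm takes $\alpha$ as known. Asymmetric Dirichlet priors, and a reduction supporting Theorem 3 for all efficient algorithms, are not treated here.

## Appendix

### A. Preliminaries

Let $\gamma\sim\mathrm{Gamma}(\alpha,1)$. For $j\ge2$, the $j$th cumulant of $(\gamma-\alpha)/\sqrt\alpha$ is $(j-1)!\,\alpha^{1-j/2}$. Also $\mathbb E\gamma^j\le\alpha\,j!$ for $j\ge1$, and
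$$\Pr(\gamma\le x)\le2x^\alpha\quad(x>0),\qquad\Pr(\gamma\le x)\ge x^\alpha/3\quad(0<x\le1).\tag{5}$$
By Chernoff's bound, a $\mathrm{Gamma}(a,1)$ variable exceeds $2a+t$ with probability at most $e^{-t/2}$. Since $\alpha W\ge\log^2K$, Chernoff's bound also gives whp
$$0.9\,\alpha W\le Z_k\le1.1\,\alpha W\quad\text{for all }k.\tag{6}$$

**Proposition 2.** *There is an absolute $C_1\ge10$ with the following property. Let $T$ be a fixed set of $d\ge K/\log K$ topics. Let $I$ be a set of $m\ge C_1d$ words, chosen independently of the columns in $T$. With probability at least $1-K^{-3}$, every $h$ supported on $T$ satisfies*
$$\frac1m\sum_{w\in I}\big((g_w-\bar g)^\top h\big)_-\ge c\alpha\|h\|,\tag{7}$$
*and the restriction of $\bar s$ to $T$ has norm at most $C\sqrt{d/W}$.*

*Proof.* Restrict all vectors to $T$. Put $\nu(h)=\mathbb E|s_1^\top h|$ and $\|v\|_*=\max(\|v\|,\|v\|_\infty/\sqrt\alpha)$. We first show
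$$|h^\top v|\le C\nu(h)\|v\|_*.\tag{8}$$

Scale $h$ so that $\nu(h)=1/2$, and let $\varphi$ be the characteristic function of $s_1^\top h$. For $0\le t\le1$ we have $|\varphi(t)|\ge1/2$, so
$$1-|\varphi(t)|\ge-\tfrac12\log|\varphi(t)|=\frac\alpha4\sum_l\log(1+t^2h_l^2/\alpha).$$
Insert this into $\nu(h)=\frac2\pi\int_0^\infty(1-\operatorname{Re}\varphi(t))t^{-2}dt$. Integrate the $l$th term only over $t\le\min(1,\sqrt\alpha/|h_l|)$, using $\log(1+x)\ge x/2$ on $[0,1]$. This gives
$$\sum_l\min(h_l^2,\sqrt\alpha|h_l|)\le2\pi.$$
Splitting the coordinates at $|h_l|=\sqrt\alpha$ proves (8). The choice $v=h$ then gives $\nu(h)\ge c\sqrt\alpha\|h\|$.

Let $\bar s_I$ be the average over $I$, and let $p=\lceil4\log K\rceil$. The coordinates $\zeta_l$ of $\sqrt m\,\bar s_I$ are independent standardized Gamma variables of shape $m\alpha\ge2p$. Hence $\|\zeta_l\|_{L^{2p}}\le C\sqrt p$, and $\|\max_l|\zeta_l|\|_{L^p}\le C\sqrt p$. The Marcinkiewicz–Zygmund inequality gives
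$$\Big\|\sum_l\zeta_l^2\Big\|_{L^p}\le d+Cp^{3/2}\sqrt d\le Cd.$$
Since $p/\alpha\le5d$, the $L^p$ norm of $\|\bar s_I\|_*$ is at most $C\sqrt{d/m}$. The same holds for $\bar s$, with $W$ in place of $m$.

We have $\mathbb E(s_1^\top h)_-=\nu(h)/2$. Apply symmetrization, the contraction principle for the 1-Lipschitz map $x\mapsto x_-$, and desymmetrization [25, Theorem 4.12 and Lemma 6.3]. Each costs a factor $2$ in $L^p$. With (8), we obtain
$$\Big\|\sup_{\nu(h)\le1}\Big|\frac1m\sum_{w\in I}(s_w^\top h)_--\frac{\nu(h)}2\Big|\Big\|_{L^p}\le8\Big\|\sup_{\nu(h)\le1}|\bar s_I^\top h|\Big\|_{L^p}\le C\sqrt{d/m}.$$

For large $C_1$, Markov's inequality now gives the following with probability at least $1-K^{-3}$: $\|\bar s\|\le C\sqrt{d/W}$, and for all $h$,
$$\frac1m\sum_{w\in I}(s_w^\top h)_-\ge\frac38\nu(h),\qquad|\bar s^\top h|\le\frac18\nu(h).$$
The left side of (7) is then at least $\sqrt\alpha\,\nu(h)/4\ge c\alpha\|h\|$. ∎

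**Proposition 3.** *Let $z_1,\dots,z_m$, with $m\ge K$, be iid copies of a row of $S$ or of a contrast of such rows. Put $E=\|\frac1m\sum_iz_iz_i^\top-I\|$.*

1. *$\Pr(\|z_1\|^2>CK\log^2m)\le m^{-40}$.*
2. *With probability at least $1-m^{-3}$, $E\le C\sqrt{K\log^3m/m}$, provided this bound is at most $1$.*
3. *For $\delta>0$ and $m\ge C_{\alpha,\delta}K$, whp $E\le\delta$.*

*Proof.* Chernoff's bound gives $\|g_w\|_\infty\le C\log m$ and $\|g_w\|_1\le2\alpha K+C\log m$, except with probability $m^{-41}$. Part 1 follows from $\alpha\|s_w\|^2\le2\|g_w\|_\infty\|g_w\|_1+2\alpha^2K$.

For iid vectors of squared norm at most $\Lambda$ and second moment of norm at most $1$, the empirical second moment is within $t\sqrt{\Lambda/m}$ of its mean with probability at least $1-Ke^{-ct^2}$, provided this bound is at most $1$ [26, Theorem 5.44]. Apply this with $t=C\sqrt{\log m}$, after replacing by zero the vectors that violate the bound in part 1. By Cauchy–Schwarz, this changes the second moment by at most $m^{-10}$. Part 2 follows.

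Tikhomirov's theorem [27] applies to centered isotropic vectors whose one-dimensional marginals have bounded fourth moments. Here that bound is $C/\alpha$. For $m\ge2K$ it gives, with probability at least $1-1/K$,
$$E\le C_\alpha\Big(\frac1m\max_i\|z_i\|^2+\sqrt{K/m}\,\big(1+\log^4(m/K)\big)\Big).$$
The bound $\mathbb E(\|z_1\|^2-K)^4\le C_\alpha K^2$ and a union bound control the maximum. Part 3 follows. ∎

In particular, for any absolute $\delta_0>0$, if $W\ge K\log^4K$ or $W\ge C_\alpha K$, then whp
$$\|\hat\Sigma-I\|\le\delta_0,\qquad\|S\|\le2\sqrt W.\tag{9}$$

### B. Proofs of Proposition 1 and Lemma 1

On (6), the event in Proposition 1 forces $G_{wk}\ge\sum_{l\ne k}G_{wl}$. Since $\Pr(\gamma\ge x)\le e^{-x}$, this has probability at most $\mathbb E\exp(-\sum_{l\ne k}G_{wl})=2^{-\alpha(K-1)}$. A union bound proves the proposition.

For Lemma 1, note that $\mathbb E(\mathbf 1+u)(\mathbf 1+u)^\top\succeq I/K$ and $\sum_kZ_k(1+u_k)\le K\max_kZ_k$. On (6), these give $R\succeq I/(2K^3)$.

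A document's word distribution is the normalization of $G\mathbf 1+Gu$. Factor
$$GG^\top-(G\mathbf 1)(G\mathbf 1)^\top/K=FF^\top,\qquad F\in\mathbb R^{W\times(K-1)}.$$
Then $Gu$ has the law of $Fu'$, where $u'$ is uniform on the unit sphere. This gives the simulation. ∎

### C. Proof of Theorem 2

We hide one of many small rotations in $G$ without changing $Y$, and apply Fano's inequality. Put
$$d=\lfloor K/(2C_1)\rfloor,\quad n_0=\binom{d-1}2,\quad r=(c_1K/W)^{1/\alpha},\quad\delta=c_2e^{-1/\alpha},$$
with small absolute $c_1,c_2$. In particular $r\le1/8$.

*Packing.* Consider antisymmetric operators on the $(d-1)$-dimensional space of vectors supported on $[d]$ with sum zero. One with independent $\mathcal N(0,1/(Cd))$ upper-triangular entries has norm at most $1$ with probability at least $1/2$. Bounding its density, any Frobenius ball of radius $\delta\sqrt d$ has probability at most $(C\delta)^{n_0}\le e^{-n_0/\alpha}$.

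A maximal separated set therefore gives $J\ge\frac12e^{n_0/\alpha}$ operators $\Omega_j$ of norm at most $1$, at pairwise Frobenius distance at least $\delta\sqrt d$. Extend them by zero to $\mathbb R^K$ and put $A_j=\exp(r\Omega_j)$. These matrices are orthogonal, fix $\mathbf 1$, and satisfy
$$\|A_j-I\|\le r,\qquad\|A_i-A_j\|_F\ge(2-e^r)\,r\|\Omega_i-\Omega_j\|_F\ge r\delta\sqrt d/2\quad(i\ne j).$$
Choose $i$ uniformly, independently of $G$, and set $G'=GA_i$. Then $Y$ is a function of $G'$.

*An accurate estimate identifies $i$.* For $j\ne i$, the matrix $A_iA_j^{-1}$ has a column $x$, of index $k\le d$, with $r\delta/2\le\|x-e_k\|\le2r$. Since $x$ is a unit vector, every $e_l$ is at distance at least $r\delta/4$ from the line $\mathbb Rx$.

Normalize $Gx$ to have sum one and subtract $\beta^l$. The result is $Gh/Z_l$, where $h\in\mathbb Rx-e_l$ and $\bar g^\top h=0$. Apply (7) with $I=[W]$ and $T=[d]\cup\{l\}$, for all $l$. Together with (6), it shows whp that all these differences have $\ell_1$ norm at least $cr\delta$.

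Thus the column normalization of $G'A_j^{-1}$ equals $\beta$ for $j=i$, and has error at least $cr\delta$ otherwise. If $\operatorname{err}(\hat\beta,\beta)<cr\delta/2$, choosing the one nearest to $\hat\beta$ recovers $i$.

*Information bound.* Let $f_\alpha$ be the Gamma density, and define
$$q(z)=\Gamma(\alpha)^{-1}(z_++r)^{\alpha-1}e^{-z_+}e^{-z_-/r}.$$
Its integral is at most $1+r^\alpha$. Given $i$, the rows of $G'$ are iid, and $|\det A_i|=1$. The last $K-d$ columns carry no information. Comparing the others with the product of normalized copies of $q$ gives
$$I(i;G')\le W\max_i\sum_{k\le d}\Big(r^\alpha+\mathbb E\log\frac{f_\alpha(G_{1k})}{q(G'_{1k})}\Big).$$

Write $\gamma=G_{1k}$, $z=G'_{1k}$ and $A=A_i$. Then $z=A_{kk}\gamma+(1-A_{kk})\alpha+\zeta$, where $\zeta$ is independent of $\gamma$ and $\mathbb E\zeta^2\le r^2$. Hence $\gamma/2+\zeta\le z\le\gamma+r+|\zeta|$, and $\mathbb E(z_+\mid\gamma)\le\gamma+2r$. The logarithm equals
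$$(1-\alpha)\log\frac{z_++r}\gamma+(z_+-\gamma)+\frac{z_-}r.$$

The first term vanishes if $\alpha=1$. Otherwise, Jensen's inequality and (5) bound its mean by
$$(1-\alpha)\,\mathbb E\log(1+3r/\gamma)\le2(3r)^\alpha(1-\alpha)\int_0^\infty\frac{t^{-\alpha}}{1+t}\,dt\le\frac{6r^\alpha}\alpha.$$
The second term has mean at most $2r$. For the third, $z_-\le|\zeta|\,\mathbb I(\gamma\le2|\zeta|)$, so $\mathbb Ez_-\le4\mathbb E|\zeta|^{1+\alpha}\le4r^{1+\alpha}$.

Therefore $I(i;G')\le13Wdr^\alpha/\alpha\le n_0/(10\alpha)$ for small $c_1$. By Fano's inequality, $i$ is recovered with probability at most $1/4$. It follows that $\operatorname{err}(\hat\beta,\beta)\ge cr\delta/2\ge(c'K/W)^{1/\alpha}$ with probability at least $3/4-C/K$. ∎

### D. Proof of Lemma 2

The overlaps do not depend on the order of the topics, so assume that the columns are aligned. Truncate the entries of $\alpha W\hat\beta$ to $[0,t]$, obtaining $\hat G$. Entrywise,
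$$(\hat G_{wk}-G_{wk})^2\le2t\,|\alpha W\hat\beta_{wk}-G_{wk}|+2(G_{wk}-t)_+^2.$$
We have $\max_k|Z_k/(\alpha W)-1|\to0$ in probability, and $\mathbb E(\gamma-t)_+^2\le C\alpha e^{-t}$. Letting $t\to\infty$ slowly, the standardization $\hat S$ of $\hat G$ satisfies $\|\hat S-S\|_F^2=o_p(WK)$.

By (9), this remains true after capping the singular values of $\hat S$ at $2\sqrt W$. For matrices $X_1,X_2,X_3$ with columns $x_j^k$,
$$\Big\|\sum_kx_1^k\otimes x_2^k\otimes x_3^k\Big\|_F\le\|X_1\|_F\|X_2\|\|X_3\|.$$
Replacing $S$ by $\hat S$ in one factor at a time shows that the overlaps computed from $\hat S$ have total squared error $o_p(W^3)$. ∎

### E. Proof of Theorem 3

Let $s^1,\dots,s^K$ be the columns of $S$, and put $\phi(x)=x_1x_2x_3$. We construct a random variable $h$ of small norm such that
$$\mathbb E[\phi(s^1)f(Y)]=\mathbb E[hf(Y)]\quad\text{whenever }\deg f\le D.\tag{10}$$
By symmetry, $\mathbb E(\tau_{123}f)=\sqrt K\,\mathbb E(hf)$. Cauchy–Schwarz then gives $\mathbb E(f-\tau_{123})^2\ge1-K\,\mathbb Eh^2$.

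*Step 1: the certificate.* Let $(p_e)$ be the orthonormal family of polynomials in one column consisting of
$$x_w,\qquad x_ux_w\ \ (u<w),\qquad q(x_w)=\frac{x_w^2-2x_w/\sqrt\alpha-1}{\sqrt{2+2/\alpha}}.$$
All have mean zero. The variables $Y_e=\sum_kp_e(s^k)$ are an invertible affine transformation of the distinct entries of $Y$, so we work with them.

As formal power series in $t=(t_e)$, define
$$\mathcal Z(t)=\mathbb Ee^{t\cdot p},\qquad\langle\chi\rangle_t=\mathbb E(\chi e^{t\cdot p})/\mathcal Z(t),\qquad\mu_e(t)=\langle p_e\rangle_t.$$
Since $\mu_e(t)=t_e+O(t^2)$, there is a unique formal series $F$ with $F(\mu(t))=\langle\phi\rangle_t$. It has no constant term. For a sequence $\mathbf e=(e_1,\dots,e_m)$, let $a(\mathbf e)$ be the corresponding partial derivative of $F$ at $0$. With $(K)_m=K(K-1)\cdots(K-m+1)$, put
$$U_{\mathbf e}=\frac1{(K)_m}\sum_{k_1,\dots,k_m\text{ distinct}}\ \prod_ip_{e_i}(s^{k_i}),\qquad h=\sum_{m=1}^D\frac1{m!}\sum_{|\mathbf e|=m}a(\mathbf e)U_{\mathbf e}.$$
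The hypothesis ensures $D\le K/2$. Independence of the columns gives
$$\mathbb E(U_{\mathbf e}e^{t\cdot Y})=\mathcal Z^K\prod_i\mu_{e_i},\qquad\mathbb E(\phi(s^1)e^{t\cdot Y})=\mathcal Z^KF(\mu).\tag{11}$$
Comparing coefficients through order $D$ proves (10). Orthonormality gives
$$\mathbb Eh^2=\sum_{m=1}^D\frac1{m!\,(K)_m}\sum_{|\mathbf e|=m}a(\mathbf e)^2.\tag{12}$$

*Step 2: size of the coefficients.* At $x=(\gamma-\alpha)/\sqrt\alpha$, both $\sqrt\alpha|x|$ and $\sqrt\alpha|q(x)|$ are at most $C(\alpha+\gamma+\gamma^2)$. So a product of $j\ge1$ factors from $\{x,q(x)\}$ has absolute mean at most $(Cj)^{2j}\alpha^{1-j/2}$.

Take a list of $j\le D+1$ polynomials from $\{p_e\}\cup\{\phi\}$. Suppose it involves $V$ distinct words and $\ell$ word–polynomial incidences. The moment–cumulant formula and $\alpha\le1$ give
$$|\operatorname{cum}(\text{list})|\le\Theta^j\alpha^{V-\ell/2},\qquad\Theta=(CD)^C.\tag{13}$$
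The cumulant is zero if some word occurs in exactly one member of the list.

Differentiating $F(\mu(t))=\langle\phi\rangle_t$ at $0$ yields
$$\operatorname{cum}(\phi,p_{e_1},\dots,p_{e_m})=\sum_\pi\ \sum_{\mathbf f=(f_B)_{B\in\pi}}a(\mathbf f)\prod_{B\in\pi}\operatorname{cum}\big(p_{f_B},(p_{e_i})_{i\in B}\big),\tag{14}$$
where $\pi$ ranges over partitions of $[m]$. In a nonzero term, every word of $f_B$ occurs in some $e_i$ with $i\in B$. A singleton block $\{i\}$ forces $f_B=e_i$ and contributes the factor $1$.

So the partition into singletons contributes $a(\mathbf e)$, and (14) is a recursion that introduces no new words. By induction, $a(\mathbf e)=0$ unless words $1,2,3$ all occur in $\mathbf e$.

Write $V(\cdot)$ and $\ell(\cdot)$ for the numbers of distinct words and of incidences. We claim that
$$|a(\mathbf e)|\le(2\Theta_1)^m\alpha^{V(\mathbf e)-3/2-\ell(\mathbf e)/2},\qquad\Theta_1=6D^4\Theta^3.\tag{15}$$
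By (13), the left side of (14) obeys this bound with $\Theta_1^m$ in place of $(2\Theta_1)^m$. For a partition with $j<m$ blocks, (13) and induction give a power of $\alpha$ with exponent
$$V(\mathbf f)+\sum_B\big(V(\mathbf e_B)-V(f_B)\big)-\frac32-\frac{\ell(\mathbf e)}2.$$
Here we used $\ell(f_B)=V(f_B)$. This exponent is at least the one in (15), because each word of $\mathbf e$ either occurs in $\mathbf f$, or occurs in some $\mathbf e_B$ but not in $f_B$.

There are at most $m^{2(m-j)}$ such partitions. Each has at most $m-j$ nonsingleton blocks, with at most $6m^2$ choices of $f_B$ for each. Over those blocks, $\sum(|B|+1)\le3(m-j)$. The total constant is therefore at most
$$\Theta_1^m+\sum_{j=1}^{m-1}(2\Theta_1)^j\Theta_1^{m-j}\le(2\Theta_1)^m,$$
which proves (15).

*Step 3: every other word has degree at least three.* Fix $w>3$. Let $\deg_w\mathbf e$ be the degree of $\prod_ip_{e_i}$ in $x_w$. Suppose that $\mathbf e$ is a shortest sequence, of length $m\le D$, with $a(\mathbf e)\ne0$ and $\deg_w\mathbf e\in\{1,2\}$. Put $Y^{\mathbf e}=\prod_iY_{e_i}$.

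Let $h^0$ be the part of $h$ indexed by sequences avoiding $w$. By (14), it is the certificate for the vocabulary with $w$ deleted.

Integrating row $w$ out of $Y^{\mathbf e}$ leaves a polynomial of degree at most $m$ in the $Y_e$ that avoid $w$. Indeed, a single factor involving $w$ integrates to zero. Two linear factors $\sum_kS_{wk}y_k$ and $\sum_kS_{wk}y_k'$ integrate to $\langle y,y'\rangle$. Each of $y,y'$ is another row of $S$ or the all-ones vector, so this inner product is affine in those $Y_e$.

Hence $\mathbb E[(\phi(s^1)-h^0)Y^{\mathbf e}]=0$. With (10), this gives $\mathbb E[(h-h^0)Y^{\mathbf e}]=0$.

Now expand $h-h^0$ over sequences $\mathbf f$ that involve $w$.

- If $|\mathbf f|\ge m$, then by (11) only rearrangements of $\mathbf e$ contribute. Their total is $a(\mathbf e)$.
- If $\deg_w\mathbf f>\deg_w\mathbf e$, then $\mathbb E(U_{\mathbf f}Y^{\mathbf e})=0$, by orthogonality to lower-degree polynomials in row $w$.
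- In all other cases $a(\mathbf f)=0$, by minimality.

Thus $a(\mathbf e)=0$, a contradiction.

*Step 4: counting.* A contributing sequence of length $m$, with $v$ words other than $1,2,3$, satisfies $3v+3\le2m$ by Steps 2 and 3. There are at most $W^v(CD)^{2m}$ such sequences. By (15), each has $a(\mathbf e)^2\le(2\Theta_1)^{2m}\alpha^{2v+3-2m}$.

The hypothesis implies $\alpha^2W\ge\alpha^2K\ge1$. Put $\vartheta=W/(\alpha K^{3/2})$. From (12), for some $\Theta_2=(CD)^C$,
$$K\,\mathbb Eh^2\le K\alpha^3\sum_{m=2}^D\Theta_2^m\frac{(\alpha^2W)^{2m/3-1}}{(\alpha^2K)^m}=\frac{\alpha K}W\sum_{m=2}^D(\Theta_2\vartheta^{2/3})^m.$$
With a large enough constant in the hypothesis, $\Theta_2\vartheta^{1/6}\le1/2$. The last sum is then at most $\vartheta$, and $K\,\mathbb Eh^2\le K^{-1/2}$. ∎

### F. Proof of Lemma 3

Put $m=\lceil C_1K\rceil$ and $t=(6m/W)^{1/\alpha}$. The hypothesis on $W$ gives $t\le4^{-1/\alpha}\le\alpha/4$. Let $I_k$ index the $m$ smallest entries of column $k$. By (5) and Chernoff's bound, they are all at most $t$, except with probability $e^{-m/4}$.

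The set $I_k$ is independent of the other columns, so (7) applies with $T=[K]\setminus\{k\}$. Assume these events for all $k$, together with (6) and (9).

Write $p=\beta^k+Gh/Z_k$. The sum constraint gives $\bar g^\top h=0$, so $G^\top Gh=\alpha W\hat\Sigma h$. Since $\|\hat\Sigma\xi-e_k\|\le3\delta_0$, the objective constraint gives
$$(h_k)_-\le3\delta_0\|h\|+2\eta.\tag{16}$$

Let $h'$ be $h$ with its $k$th coordinate set to zero. By (7), some $w\in I_k$ has $(g_w-\bar g)^\top h'\le-c\alpha\|h'\|$. For this word, $G_{wk}-\bar g_k\in[-2\alpha,-\alpha/2]$. Hence
$$-Z_k\eta\le Z_kp_w=G_{wk}+(g_w-\bar g)^\top h\le t-\frac\alpha2(h_k)_++2\alpha(h_k)_--c\alpha\|h'\|.$$
The right side is at most $t-c'\alpha\|h\|+3\alpha(h_k)_-$. Choose $\delta_0\le c'/18$. Then (16) gives $\|h\|\le C(t/\alpha+W\eta)$. Finally,
$$\|p-\beta^k\|_1\le\frac{\sqrt W\|Gh\|}{Z_k}\le\frac{2\|h\|}{\sqrt\alpha}\le C\alpha^{-3/2}t+W^2\eta.$$
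The factor $C\alpha^{-3/2}$ is at most $(C')^{1/\alpha}$, which proves the lemma. ∎

### G. Proof of Lemma 4

Put $\rho=\rho_0/L$. The bound $\|B-I\|\le\rho/20$ follows from Proposition 3(2) for large $C_0$. Fix such a $B$ and put $H=B^2$.

In this proof, contrasts refer to rows of $S$. By (3), $\Phi(X)=B\,\Phi^0(BXB)\,B$, where $\Phi^0(X)$ is the average over $n^2$ pairs of
$$f=\alpha\,(b^\top Hb')(c^\top Xc')\,aa'^\top.$$
By (1), $\mathbb Ef$ is the entrywise product $H\circ X$. It is within $\|H-I\|\|X\|_F$ of $\mathrm{Dg}(X)$ in Frobenius norm.

Let $f_1$ and $f_2$ be the conditional means of $f$ given the unprimed and the primed quadruple. Terms that share neither quadruple are independent, so
$$\mathbb E\|\Phi^0(X)-\mathbb Ef\|_F^2\le\frac{\mathbb E\|f_1\|_F^2+\mathbb E\|f_2\|_F^2}n+\frac{\mathbb E\|f\|_F^2}{n^2}.\tag{17}$$

In these expectations we may bound $\|a\|^2$ and $\|a'\|^2$ by $\Lambda=CK\log^2K$. Indeed, the exceptional event has probability at most $2K^{-40}$, while $\mathbb E\|f\|_F^4\le CK^{22}\|X\|_F^4$. By Cauchy–Schwarz and Jensen, it contributes at most $CK^{-9}\|X\|_F^2$ to each expectation.

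By (1), $f_1=\sqrt\alpha\,a\,((Hb)\circ(X^\top c))^\top$. So (2) gives $\mathbb E\|f_1\|_F^2\le C\Lambda\|X\|_F^2$, and likewise for $f_2$. Applying (2) first to $(b,c)$ and then to $(b',c')$ gives
$$\mathbb E(b^\top Hb')^2(c^\top Xc')^2\le\|H\|^2\big(K+\kappa+\kappa(1+\kappa)\big)\|X\|_F^2.$$
Thus (17) is at most
$$C\Big(\frac\Lambda n+\frac{\Lambda^2(\alpha^2K+1)}{n^2}\Big)\|X\|_F^2\le\frac C{\log^3K}\|X\|_F^2.$$

Combining bias and variance, the map $\mathcal E=\Phi-\mathrm{Dg}$ satisfies $\mathbb E\|\mathcal E(X)\|_F^2\le\rho^2\|X\|_F^2$ for every fixed $X$.

Exchanging the second and fourth words of a quadruple swaps $a$ with $c$ and fixes $b$. So $\Phi$ has the same law as its adjoint. Consequently, for every linear map $\mathcal A$ independent of $\mathcal E$,
$$\mathbb E\|\mathcal E\mathcal A\|_{HS}^2\le\rho^2\,\mathbb E\|\mathcal A\|_{HS}^2,\qquad\mathbb E\|\mathcal A\mathcal E\|_{HS}^2\le\rho^2\,\mathbb E\|\mathcal A\|_{HS}^2.$$

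Expand $\Psi=\prod_t(\mathrm{Dg}+\mathcal E_t)$. Consider a term with $j$ error factors and at least one factor $\mathrm{Dg}$. Starting from that factor and multiplying outward bounds its root mean square norm by $\rho^j\sqrt K$. The term with no factor $\mathrm{Dg}$ has root mean square norm at most $\rho^LK$. Therefore
$$\big(\mathbb E\|\Psi-\mathrm{Dg}\|_{HS}^2\big)^{1/2}\le\big((1+\rho)^L-1\big)\sqrt K+\rho^LK\le3\rho_0\sqrt K.$$
The same expansion bounds every consecutive product by $(1+\rho)^LK$. ∎

### H. Proofs of Lemmas 5 and 6

Whitening succeeds in all rounds whp. Since $\xi=\pm Bv$, the norm bound in Lemma 5 follows.

Each capping step is the Euclidean projection onto a convex set containing $\mathrm{Dg}$. So $F=\tilde\Psi-\mathrm{Dg}$ satisfies $\|F\|_{HS}\le\|\Psi-\mathrm{Dg}\|_{HS}$. The second step applies a contraction to the index $l$, so it does not increase the norm of the first reshaping. Thus the matrices $T_{ij}=\tilde\Psi(e_ie_j^\top)$ satisfy
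$$\sum_{i,j}T_{ij}T_{ij}^\top\preceq I,\qquad\sum_{i,j}T_{ij}^\top T_{ij}\preceq I.\tag{18}$$

Define
$$r_k^2=\sum_{l,i,j}\big(F_{klij}^2+F_{lkij}^2\big)+\|F(e_ke_k^\top)\|_F^2.$$
Then $\sum_kr_k^2\le3\|F\|_{HS}^2$. The law of the construction and the event of successful whitening are invariant under permutations of the topics. So $\mathbb E(r_k^2;\text{whitening succeeds})\le27\rho_0^2$. For each $k$, with probability at least $3/4$, whitening succeeds and $r_k\le11\rho_0$.

Fix such an outcome. Write $\tilde\Psi(X)=X_{kk}T_{kk}+E$, where $E$ is independent of $X_{kk}$. Put $\sigma=\sqrt{2\log(8K)}$.

Under (18), the bound for Gaussian matrix series [28, Theorem 1.5] states that $\Pr(\|E\|\ge t)\le2Ke^{-t^2/2}$. So $\|E\|\le\sigma$ with probability at least $3/4$. Also $\mathbb E(\|Ee_k\|^2+\|E^\top e_k\|^2)\le r_k^2$, so both norms are at most $2r_k$ with probability at least $3/4$. Finally, $\Pr(X_{kk}\ge\sqrt2\,\sigma)\ge c/(K^2\sigma)$.

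All three events hold with probability at least $K^{-5/2}$. On them, $\tilde\Psi(X)$ is within $C\rho_0X_{kk}$, in operator norm, of
$$X_{kk}e_ke_k^\top+\Pi E\Pi,\qquad\Pi=I-e_ke_k^\top.$$
This matrix has top singular vector $e_k$, and its second singular value is at most $X_{kk}/\sqrt2$. By Weyl's and Wedin's inequalities, the draw has gap at least $2$ and $\min_\pm\|v\pm e_k\|\le C\rho_0$.

One of the $K^3$ draws is of this kind, except with probability $e^{-\sqrt K}$. For small $\rho_0$, a round therefore finds topic $k$ with probability at least $1/2$. The rounds are independent, so all $2L$ of them miss it with probability at most $K^{-2}$. A union bound proves Lemma 5.

For Lemma 6, condition on the vectors $\xi$. By (1), the statistic $\sqrt\alpha\,abc$ has mean $\sum_l\xi_l^3$. By Hölder's inequality and the Gamma cumulants, its second moment is at most $C/\alpha$. Chebyshev's inequality within groups and Hoeffding's inequality across groups show that whp every score is within $\delta_1$ of $\sum_l\xi_l^3$.

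If $\|\xi-e_k\|\le\delta_1$, then $\sum_l\xi_l^3\ge(1-\delta_1)^3-\delta_1^3\ge1-3\delta_1$. This proves the first claim.

If the score is at least $1-6\delta_1$, then $\|\xi\|^2\max_l\xi_l\ge1-7\delta_1$. So some $\xi_k\ge1-9\delta_1$, and $\|\xi-e_k\|^2\le21\delta_1\le\delta_0^2$. ∎

### I. Proof of Theorem 4

The rounds use $8L(2L+1)n$ words and the screening uses $O(\alpha^{-1}\log K)$ words, so the vocabulary suffices. Assume (6) and (9).

*Estimating the span.* Since $G^\top G\succeq\alpha W\hat\Sigma$, the $K$th eigenvalue of $Q$ is at least $\lambda/(2W)$. Also $\mathbb E\|\hat Q-Q\|_F^2\le1/M$. By Markov's inequality and the Davis–Kahan theorem, whp there is an orthonormal basis $U$ of $\mathcal V$ with
$$\|\hat U-U\|_F\le\Delta:=CW\sqrt{K/M}\,/\lambda.$$
The hypothesis on $M$ makes $\Delta\le\epsilon W^{-C'}$, for any absolute $C'$ that we need.

*Stability.* Compare the run on $\hat U$ with an ideal run on $U$ that uses the same words and Gaussian matrices. Lemmas 5 and 6 apply to all draws of the ideal run with positive gap.

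The singular values of $G$ lie in $[1,2W^2]$, so the whitening matrices $\Sigma$ have eigenvalues in $[W^{-C},W^C]$. Hence $\tilde U$ and each $\Phi_t$ differ between the two runs by at most $\Delta'=W^C\Delta$.

By Lemma 4 and Markov's inequality, whp all consecutive products in the ideal run have norm at most $K^3$. Expanding over the positions of the perturbed factors, $\Psi$ changes in operator norm by at most
$$\sum_{j\ge1}\binom Lj K^{3(j+1)}(\Delta')^j\le2LK^6\Delta'.$$
Capping is nonexpansive in the Hilbert–Schmidt norm, and whp every Gaussian matrix has Frobenius norm at most $2K$. So each $\tilde\Psi(X)$ changes by at most $W^C\Delta$.

A retained draw therefore has ideal gap at least $1/2$, and every draw with ideal gap at least $2$ is retained. By Wedin's inequality, each retained direction $\hat y$ is within $W^C\Delta$ of an ideal direction $\alpha^{-1/2}G\xi$. Scores and sample covariances change by at most $W^C\Delta\le\delta_1$.

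By Lemmas 5 and 6, every direction that passes the screening has $\xi$ within $\delta_0$ of some $e_k$, and every $k$ occurs. The ideal sample covariance of two directions is $\xi^\top\hat\Sigma\xi'$. It exceeds $0.9$ for the same topic and is below $0.1$ for different topics. So Algorithm 2 returns exactly one direction per topic.

*The linear programs.* Projecting $\beta^k$ onto $\operatorname{range}(\hat U)$ and rescaling to sum one moves it by at most $C\sqrt W\Delta\le\eta$. This gives a feasible point. Every feasible point has $\ell_1$ norm at most $3$, so a maximizer $\hat p$ exists.

Project $\hat p$ onto $\mathcal V$ and rescale, obtaining $p$ with $\|p-\hat p\|\le C\sqrt W\Delta$. Then $p\ge-2\eta\mathbf 1$. Optimality of $\hat p$ gives $\langle G\xi,p-\beta^k\rangle\ge-W^C\Delta\ge-2\eta$. Lemma 3 now yields
$$\|\hat p-\beta^k\|_1\le(CK/W)^{1/\alpha}+2W^2\eta+CW\Delta\le(CK/W)^{1/\alpha}+\epsilon.\qquad∎$$

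### J. Proof of Theorem 5

We change only the way in which the unit vectors $v$ are proposed.

(i) Use $2L$ rounds with batches of $n=\lceil C_0K\log^5K\rceil$ quadruples, and put $\ell=\lceil C\alpha K\rceil$. After whitening, take one more batch. Form all sums of $\ell$ of its whitened contrasts $a_i$, and propose the normalizations of those with norm at least $1$.

For rows of $S$ we have $\Pr(a_k\ge\alpha^{-1/2})\ge c\alpha$. Indeed, it suffices that the first Gamma variable is at least $6$ and that the last two sum to at most $4$. So, with probability $1-o(1)$, the batch contains $\ell$ such quadruples.

The sum of the first $\ell$ of them has $k$th coordinate at least $\ell/\sqrt\alpha$. Its other coordinates are independent of the selection, and have norm at most $2\sqrt{\ell K}$ with probability at least $3/4$. For large $C$, the resulting $\xi$ is within $\delta_1$ of $e_k$. Each round thus finds each topic with probability at least $1/2$. The list has at most $2Ln^\ell$ members, so screening uses $O(K\log K)$ words.

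(ii) Whiten once with $C_\alpha K$ quadruples. By Proposition 3(3), whp $\|B-I\|\le\delta_1/2$. Propose all points of a uniformly rotated $\delta_1/2$-net of the unit sphere. The rotation makes the law of the directions independent of $O$. Every $e_k$ is within $\delta_1$ of some $\xi$, and the list has $e^{O(K)}$ members. Screening uses $O(K/\alpha)$ words.

In both cases Lemmas 3 and 6 apply. Replacing $U$ by $\hat U$ moves each retained direction by at most $W^C\Delta$. The screening, selection and linear-programming steps in the proof of Theorem 4 are therefore unchanged. ∎

## References

[1] W. Ding, P. Ishwar, and V. Saligrama, "Necessary and sufficient conditions and a provably efficient algorithm for separable topic discovery," arXiv:1508.05565.

[2] W. Ding, P. Ishwar, and V. Saligrama, "Most large topic models are approximately separable," *ITA Workshop*, 2015.

[3] D. Blei, A. Ng, and M. Jordan, "Latent Dirichlet allocation," *JMLR*, 2003.

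[4] T. Griffiths and M. Steyvers, "Finding scientific topics," *PNAS*, 2004.

[5] S. Arora, R. Ge, and A. Moitra, "Learning topic models: going beyond SVD," *FOCS*, 2012.

[6] S. Arora et al., "A practical algorithm for topic modeling with provable guarantees," *ICML*, 2013.

[7] X. Bing, F. Bunea, and M. Wegkamp, "A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics," arXiv:1805.06837.

[8] A. Anandkumar, D. Foster, D. Hsu, S. Kakade, and Y.-K. Liu, "A spectral algorithm for latent Dirichlet allocation," *NIPS*, 2012.

[9] A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade, "Learning topic models and latent Bayesian networks under expansion constraints," arXiv:1209.5350.

[10] R. Ge and J. Zou, "Intersecting faces: non-negative matrix factorization with new guarantees," arXiv:1507.02189.

[11] K. Huang, X. Fu, and N. Sidiropoulos, "Anchor-free correlated topic modeling: identifiability and algorithm," *NIPS*, 2016.

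[12] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291.

[13] J. Anderson, N. Goyal, and L. Rademacher, "Efficient learning of simplices," arXiv:1211.2227.

[14] K. Rohe and M. Zeng, "Vintage factor analysis with Varimax performs statistical inference," *J. Roy. Statist. Soc. B*, 2023.

[15] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156.

[16] S. Vempala and Y. Xiao, "Max vs min: tensor decomposition and ICA with nearly linear sample complexity," arXiv:1412.2954.

[17] J. Sun, Q. Qu, and J. Wright, "Complete dictionary recovery over the sphere," arXiv:1504.06785.

[18] S. Hopkins, J. Shi, and D. Steurer, "Tensor principal component analysis via sum-of-squares proofs," *COLT*, 2015.

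[19] T. Schramm and D. Steurer, "Fast and robust tensor decomposition with applications to dictionary learning," *COLT*, 2017.

[20] T. Schramm and A. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[21] Y. Sohn and A. Wein, "Sharp phase transitions in estimation with low-degree polynomials," *STOC*, 2025.

[22] C. De Dominicis and P. Martin, "Stationary entropy principle and renormalization in normal and superfluid systems," *J. Math. Phys.*, 1964.

[23] I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[24] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, 2005.

[25] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[26] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

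[27] K. Tikhomirov, "Sample covariance matrices of heavy-tailed distributions," *IMRN*, 2018.

[28] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
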